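# Column Subset Selection under Matroid Constraints: Spectral Bounds with Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies column subset selection in the spectral norm. Cai, Xu and Xu bounded the error attainable with $k$ freely chosen columns in terms of the spectrum. We show that their bound can still be attained when the chosen set must be independent in an arbitrary matroid. If certain explicit column scores use at most a fraction $\delta\le 1/100$ of the capacity of the matroid, the number of columns grows by a factor $1+O(\delta)$, in every dimension. This order is optimal. For group quotas we find the exact threshold: a quota of $k$ columns per group accommodates a score of $k^2/(k+1)$ per group, and no more. For unit quotas we also find the exact size factor, $1/(1-\delta)$. The proofs use interlacing polynomials and a second-variation argument on the matroid polytope.

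## 1 Introduction

### 1.1 The column subset selection problem

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_d]\in\mathbb R^{n\times d}$ have rank $t\ge1$, and let $\lambda_1\ge\dots\ge\lambda_t$ be the positive eigenvalues of $\mathbf A^{T}\mathbf A$. For $S\subset[d]$, write
$$\operatorname{err}_{\mathbf A}(S):=\|\mathbf A-\mathbf A_S\mathbf A_S^\dagger\mathbf A\|_2^2 .$$
The column subset selection problem asks for a small set $S$ with small error. When $\lambda_t<\lambda_1$, put
$$\alpha=\frac{t}{\sum_i\lambda_i^{-1}},\qquad \beta=\frac{\lambda_t^{-1}-\alpha^{-1}}{\lambda_t^{-1}-\lambda_1^{-1}},$$
and for real $\tau\in[\beta t,t)$ put
$$B_{\mathbf A}(\tau)=\frac{\lambda_1}{1+(\lambda_1/\alpha-1)\Big(\sqrt{\tau/t}-\sqrt{\frac{\beta}{1-\beta}(1-\tau/t)}\Big)^2}.$$

**Theorem A** (Cai, Xu and Xu [3]). *For every integer $k\in[\beta t,t)$, there is a set $S$ of $k$ linearly independent columns with $\operatorname{err}_{\mathbf A}(S)\le B_{\mathbf A}(k)$.*

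Theorem A gives no control over which columns are used. If the columns come from different sensors or populations, for example, each source may have a quota. Such restrictions lead to the following problem.

**Problem 1.1.** Given $\mathbf A$ and a matroid $\mathcal M$ on $[d]$, when is there an independent set of about $k$ columns that attains the bound of Theorem A?

### 1.2 Our contributions

Fix a budget $\tau>0$ and a shift $b<1/\lambda_1$. Define
$$T(b)=\sum_{i=1}^t\frac1{\lambda_i^{-1}-b},\qquad \Theta=\Big(b+\frac{\tau}{T(b)}\Big)^{-1},\qquad p_j=\frac{\tau}{T(b)}\,\mathbf a_j^T(\mathbf I-b\mathbf A\mathbf A^T)^{-1}\mathbf a_j. \tag{1}$$
We always assume that $b+\tau/T(b)>0$. The *scores* $p_j$ are nonnegative and sum to $\tau$. We write $p(X)=\sum_{j\in X}p_j$.

Our error bound is $\Theta$. Lemma 2.2 gives, for each $\tau\in(\beta t,t)$, an explicit shift for which
$$\Theta\le B_{\mathbf A}(\tau). \tag{2}$$

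Let $P(\mathcal M)=\{q\ge0: q(X)\le\operatorname{rk}(X)\text{ for all }X\subset[d]\}$ be the matroid polytope. Our first result applies to every matroid.

**Theorem 1.1.** *Let $\mathcal M$ be a matroid on $[d]$ and let $0<\delta\le1/100$. Assume that*
$$\big(\min\{1,p_j/\delta\}\big)_{j\in[d]}\in P(\mathcal M). \tag{3}$$
*Then $\mathcal M$ has an independent set $S$ such that*
$$\operatorname{err}_{\mathbf A}(S)\le\Theta\qquad\text{and}\qquad |S|\le\frac{\tau}{1-60\delta}.$$

Condition (3) holds whenever $p(X)\le\delta\operatorname{rk}(X)$ for all $X$.

Theorem 1.1 contains Theorem A. Indeed, if every set is independent, then (3) holds for all $\delta$. For $k>\beta t$, choose the shift given by (2) for the budget $k$, raise the budget to any $\tau\in(k,k+1)$, and let $\delta\to0$. This gives at most $k$ columns with error strictly below $B_{\mathbf A}(k)$. Discarding redundant columns and adding new ones gives $k$ linearly independent columns. For $k=\beta t$, the bound of Theorem A is the trivial one, $\|\mathbf A\|_2^2$.

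Our second result gives exact constants for group quotas.

**Theorem 1.2.** *Let $V_1,\dots,V_m$ be a partition of $[d]$.*

*(i) Let $k_1,\dots,k_{m-1}\ge1$ and $k_m\ge0$ be integers such that*
$$p(V_g)\le\frac{k_g^2}{k_g+1}\quad(g<m),\qquad p(V_m)\le k_m+1 .$$
*Then some $S$ satisfies $\operatorname{err}_{\mathbf A}(S)\le\Theta$ and $|S\cap V_g|\le k_g$ for all $g$.*

*(ii) If $p(V_g)\le1/2$ for all $g$, then some $S$ satisfies $\operatorname{err}_{\mathbf A}(S)\le\Theta$, $|S\cap V_g|\le1$ for all $g$, and*
$$|S|\le\sum_{g=1}^m\frac{p(V_g)}{1-p(V_g)} .$$

Since $k^2/(k+1)>k-1$, any quotas $k_g\ge p(V_g)+1$ suffice, however many groups there are. We give two examples.

* **Ridge leverage scores.** For $x>0$, let $\ell_j=\mathbf a_j^T(\mathbf A\mathbf A^T+x\mathbf I)^{-1}\mathbf a_j$. Taking $b=-1/x$ and $\tau=2\sum_j\ell_j$ gives $\Theta=x$ and $p_j=2\ell_j$. Hence error $x$ is attainable with at most $\lceil2\ell(V_g)\rceil+1$ columns from each group.
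* **Disjoint selections.** If $p_j\le1/(2r)$ for all $j$, there are $r$ pairwise disjoint sets, each with error at most $\Theta$. Their average size is at most $\sum_jp_j/(1-rp_j)$. To see this, apply (ii) with budget $r\tau$ to the direct sum of $r$ copies of $\mathbf A$, grouping together the copies of each column.

The next theorem shows that the losses are unavoidable for criteria based on the scores, even with the best shift and with $B_{\mathbf A}(\tau)$ as the target.

**Theorem 1.3.** *Fix an integer $k\ge1$ and a real number $\varphi\in(0,k)$. For all large $m$, there is a matrix $\mathbf A$ whose columns form $m$ groups with the following properties. For $\tau=m\varphi$, the shift $b=0$ minimizes $\Theta$, we have $\Theta=B_{\mathbf A}(\tau)$, and every group has score $\varphi$. Moreover:*

*(i) If $\varphi>k^2/(k+1)$, no set with at most $k$ columns per group has error at most $\Theta$.*

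*(ii) If $k=1$, every set with at most one column per group and error at most $\Theta$ has size at least $(1-o(1))\,\tau/(1-\varphi)$ as $m\to\infty$.*

Thus the threshold $k^2/(k+1)$ and the size bound in Theorem 1.2 are sharp. Taking $k=1$ and $\varphi=\delta$ shows that the factor $1+O(\delta)$ in Theorem 1.1 has the right order, and that the theorem cannot extend to $\delta>1/2$.

### 1.3 Comparison with related works

**Unconstrained selection.** Rank-revealing QR factorizations [10] and volume sampling [6] give errors of order $k(d-k)\lambda_{k+1}$. Cai, Xu and Xu [3] bound the error by the largest root of an expected characteristic polynomial, and deduce Theorem A using an estimate of Ravichandran [16]. The case $m=1$ of Theorem 1.2(i) follows from their root bound and the univariate barrier method, so we do not claim that case as new. Our contribution is that the same error can be reached under constraints, together with the cost of doing so.

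**Group constraints.** Bhaskara et al. [2] show that column selection under partition constraints is hard to approximate within any factor. The closest work to Theorem 1.2 is that of Chen and Liu [4], who prove restricted invertibility with prescribed group cardinalities by a multivariate barrier argument. They bound the least singular value of the selected vectors of a Parseval frame, using the largest quota, the largest group rank and the smallest group trace. Theorem 1.2 concerns the residual of an arbitrary matrix and imposes a separate, sharp condition on each group.

**General matroids.** Anari and Oveis Gharan [1] extended the Kadison–Singer theorem of Marcus, Spielman and Srivastava [13] to strongly Rayleigh measures. This does not cover all matroids. Matrix concentration is available for all matroids [7], but carries a dimensional factor. Also, approximating a sum of rank-one matrices at leverage level $\delta$ generally incurs an error of order $\sqrt\delta$. We obtain the linear loss by working directly with the number of columns.

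Unlike Theorem A, our results do not come with a polynomial-time algorithm. We also do not know whether the constants $1/2$ and $1/(1-\delta)$ are valid for all matroids.

### 1.4 Technical overview

A change of variables reduces the problem to the case where $\Theta=1$ and the scores are the squared column norms.

For Theorem 1.2 we attach one variable to each group and extract coefficients one variable at a time. The key point is that the other barrier functions do not increase. The framework is that of [13], and the interlacing step extends the one in [3].

For Theorem 1.1 we reweight the columns and minimize a concave function of the resulting scores, subject to a matroid constraint. A second-variation argument shows that the minimizer has independent support. The idea of offsetting the convexity of a resolvent by a concave budget, with stationarity controlling the interaction between coordinates, comes from the recent proofs of the Kadison–Singer theorem by Ezeunala and Jiang [8] and Kathuria [12]; see also [11]. Here the descent direction must lie in a face of $P(\mathcal M)$, and the budget may cost only $O(\delta\tau)$.

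### 1.5 Organization

Section 2 collects preliminaries. Sections 3, 4 and 5 prove Theorems 1.2, 1.1 and 1.3, respectively.

## 2 Preliminaries

### 2.1 Reformulating the problem

**Lemma 2.1.** *Let $\mathbf M$ be symmetric, let $z\in\mathbb R^d_{\ge0}$, and assume $\mathbf H=\mathbf M+\sum_jz_j\mathbf a_j\mathbf a_j^T\succ0$. Let $\mathbf U$ have columns $\mathbf u_j=\sqrt{z_j}\,\mathbf H^{-1/2}\mathbf a_j$. For $S\subset\operatorname{supp}z$, we have $\operatorname{err}_{\mathbf U}(S)\le1$ if and only if $\mathbf M$ is positive semidefinite on $\{\mathbf a_j:j\in S\}^\perp$.*

*Proof.* The inequality $\operatorname{err}_{\mathbf U}(S)\le1$ says that $\mathbf I-\mathbf U\mathbf U^T=\mathbf H^{-1/2}\mathbf M\mathbf H^{-1/2}$ is positive semidefinite on $\{\mathbf u_j:j\in S\}^\perp$. The map $\mathbf H^{-1/2}$ sends this subspace onto $\{\mathbf a_j:j\in S\}^\perp$. ∎

Take $\mathbf M=\mathbf I-\mathbf A\mathbf A^T/\Theta$ and $z_j=\tau/T(b)$. Then $\mathbf H=\mathbf I-b\mathbf A\mathbf A^T$, and
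$$\|\mathbf u_j\|^2=p_j,\qquad \operatorname{err}_{\mathbf A}(S)\le\Theta\iff\operatorname{err}_{\mathbf U}(S)\le1. \tag{4}$$
In Sections 3 and 4 we therefore consider an arbitrary matrix $\mathbf U$, set $p_j=\|\mathbf u_j\|^2$, and seek $S$ with $\operatorname{err}_{\mathbf U}(S)\le1$.

**Lemma 2.2.** *Assume $\lambda_t<\lambda_1$ and $\beta t<\tau<t$. Then some shift satisfies (2). If the $\lambda_i$ take exactly two values, then $\min_b\Theta=B_{\mathbf A}(\tau)$.*

*Proof.* Put $\rho=\tau/t$, $D=\lambda_t^{-1}-\lambda_1^{-1}$ and $y=(\sqrt{\rho(1-\beta)}-\sqrt{\beta(1-\rho)})^2>0$. Then $1/B_{\mathbf A}(\tau)=\lambda_1^{-1}+Dy$.

Write $b=\lambda_1^{-1}-Dh$ with $h>0$. The numbers $(\lambda_i^{-1}-\lambda_1^{-1})/D$ lie in $[0,1]$ and have mean $1-\beta$. By convexity,
$$T(b)\le\frac tD\Big(\frac\beta h+\frac{1-\beta}{1+h}\Big),\qquad\text{so}\qquad b+\frac\tau{T(b)}\ge\lambda_1^{-1}+D\Big(\frac{\rho h(1+h)}{\beta+h}-h\Big).$$
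Equality holds if the $\lambda_i$ take two values. Since $\rho-\beta-y=2\sqrt{\beta(1-\rho)y}$,
$$(y+h)(\beta+h)-\rho h(1+h)=\big(h\sqrt{1-\rho}-\sqrt{\beta y}\big)^2 .$$
Hence $\rho h(1+h)/(\beta+h)-h$ has maximum $y$, attained at $h=\sqrt{\beta y/(1-\rho)}$. ∎

### 2.2 Real stable polynomials

A real polynomial is *real stable* if it is identically zero or does not vanish when all its variables lie in the open upper half-plane. A real point $a$ is *above the roots* of $f$ if $f(a')>0$ for all $a'\ge a$. At such a point, put $\Phi^i_f(a)=\partial_if(a)/f(a)$. We use the following facts, which can be found in [13].

* **(S1)** The polynomial $\det[\mathbf B_0+\sum_iz_i\mathbf B_i]$ is real stable if $\mathbf B_0$ is symmetric and the other $\mathbf B_i$ are positive semidefinite. Real stability is preserved by real specialization, positive rescaling and identification of variables, differentiation, and limits of bounded degree.
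* **(S2)** Above the roots of a real stable $f$, each $\Phi_f^i$ is nonincreasing in every coordinate.
* **(S3)** Let $f,g$ be univariate, with the same positive degree and positive leading coefficients. If all their convex combinations are real-rooted, then $\min\{\operatorname{maxroot}f,\operatorname{maxroot}g\}\le\operatorname{maxroot}(f+g)$.

We also need a standard truncation property.

* **(S4)** If $f=\sum_lf_l(y)z^l$ is real stable, then so is $cf_0+zf_1$ for every $c>0$.

Indeed, $f_0$ and $f_1$ are real stable, which settles the case $f_0\equiv0$. Otherwise, let all coordinates of $y$ lie in the upper half-plane. Factoring $f(\cdot,y)$ gives $\operatorname{Im}(f_1/f_0)\le0$. Thus $f_1/f_0\ne-c/z$ when $\operatorname{Im}z>0$.

### 2.3 Faces of the matroid polytope

The following is the usual uncrossing argument; see [9].

**Lemma 2.3.** *Let $q\in P(\mathcal M)$ and $J=\{j:0<q_j<1\}$. There is a partition $J=J_0\sqcup J_1\sqcup\dots\sqcup J_m$, with $J_0$ possibly empty, such that $q(J_g)\ge1$ for $g\ge1$. Moreover, $q+y\in P(\mathcal M)$ for every sufficiently small $y$ supported on $J$ with $y(J_1)=\dots=y(J_m)=0$.*

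*Proof.* Call $X$ tight if $q(X)=\operatorname{rk}(X)$. By submodularity, tight sets are closed under unions and intersections. Take a maximal chain $\emptyset=X_0\subset\dots\subset X_l$ of tight sets. For tight $X$, the sets $X\cup X_l$ and $X_{i-1}\cup(X\cap X_i)$ are tight. By maximality, $X$ is a union of blocks $X_i\setminus X_{i-1}$.

Let $J_1,\dots,J_m$ be the nonempty intersections of these blocks with $J$, and let $J_0$ be the rest of $J$. Each $q(J_g)$ with $g\ge1$ is a positive integer. The stated perturbations preserve all tight rank constraints, and the other constraints remain valid for small $y$. ∎

## 3 Proof of Theorem 1.2

### 3.1 Extracting coefficients

The first lemma is the known barrier estimate for a derivative [14]. We include the short proof.

**Lemma 3.1.** *Let $F$ be real-rooted with positive leading coefficient. Assume its roots are less than $x$, and $F'(x)/F(x)\le\varphi$, where $\varphi>0$.*

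*(i) For $0\le h<1/\varphi$, the roots are less than $x-h$, and $F'(x-h)/F(x-h)\le\varphi/(1-h\varphi)$.*

*(ii) If $\deg F\ge1$, then $F'$ satisfies the same assumptions at $x-1/\varphi$.*

*Proof.* Let $r_l$ be the roots and put $u_l=1/(x-r_l)$. Then $\sum u_l\le\varphi$ and $F'(x-h)/F(x-h)=\sum u_l/(1-hu_l)$, which gives (i).

Part (ii) is trivial in degree one. In higher degree, $x'=x-1/\varphi$ exceeds all the roots. The function $G=F/F'=(\sum_l(z-r_l)^{-1})^{-1}$ is concave to the right of the roots. Therefore
$$\frac1\varphi\le G(x)\le G(x')+\frac{G'(x')}{\varphi}=\frac1\varphi+G(x')\Big(1-\frac{F''(x')}{\varphi F'(x')}\Big).$$
Since $G(x')>0$, the claim follows. ∎

The threshold $k^2/(k+1)$ arises in the next lemma. For polynomials with nonnegative coefficients, the coefficient inequality in the proof of (ii) is Darroch's rule for the mode of a sum of Bernoulli variables [5]. Our polynomials may have coefficients of both signs.

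**Lemma 3.2.** *Let $f(z,y)=\sum_lf_l(y)z^l$ be real stable. Assume that $(1,a)$ is above its roots and $\Phi_f^z(1,a)\le\varphi$, where $\varphi>0$.*

*(i) If $\deg_zf\ge k$ and $\varphi<k+1$, then $a$ is above the roots of $f_k$.*

*(ii) If $\deg_zf\ge k\ge1$ and $\varphi=k^2/(k+1)$, then $\Phi^i_{f_k}(a)\le\Phi_f^i(1,a)$ for every variable $y_i$.*

*(iii) If $\varphi<1/2$, put $\rho=\varphi/(1-\varphi)$ and $g=(1-\rho)f_0+zf_1$. Then $(1,a)$ is above the roots of $g$, $\Phi_g^z(1,a)\le\rho$, and $\Phi_g^i(1,a)\le\Phi_f^i(1,a)$ for every $y_i$.*

*Proof.* Let $a'\ge a$. By (S1) and (S2), $f(\cdot,a')$ satisfies the assumptions of Lemma 3.1 at $x=1$. Its degree is $\deg_zf$. Indeed, (S2) gives a constant $C$ with
$$0<f(z,a'+w)\le e^{C\|w\|_1}f(z,a')\qquad(z\ge1,\ w\ge0),$$
and $f(\cdot,a'+w)$ has full degree for generic $w$.

For (i), Lemma 3.1 shows that the roots of $\partial_z^kf(\cdot,a')$ are at most $1-(k+1)/\varphi<0$. Hence $f_k(a')>0$.

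In case (iii), Lemma 3.1(i) with $h=1$ gives $f_0(a')>0$ and $0\le f_1(a')\le\rho f_0(a')$. This proves the first two assertions of (iii).

It remains to compare the barriers in direction $y_i$. Put $F=f(\cdot,a)$. Factoring in $y_i$ shows that $\partial_if(z,a)/F(z)$ has nonpositive imaginary part when $\operatorname{Im}z>0$. Its poles are therefore simple and have positive residues. It is bounded at infinity because $F$ has full degree. Thus
$$\partial_if(z,a)=c_0F(z)+\sum_lc_lR_l(z),\qquad R_l(z)=\frac{F(z)}{z-r_l},$$
where the $r_l<1$ are roots of $F$ and $c_l\ge0$ for $l\ge1$.

Let $\mathcal L$ be a linear functional with $\mathcal L(F)>0$ and
$$\mathcal L\big((z-1)R_l\big)\ge0\quad\text{for all }l. \tag{5}$$
Since $F=(z-1)R_l+(1-r_l)R_l$, we obtain
$$\frac{\mathcal L(\partial_if(\cdot,a))}{\mathcal L(F)}\le c_0+\sum_l\frac{c_l}{1-r_l}=\Phi_f^i(1,a).$$
So it suffices to check (5) for the relevant functionals. Each $R=R_l$ satisfies the assumptions of Lemma 3.1 at $1$.

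For (ii), let $\mathcal L$ extract the coefficient of $z^k$. The polynomial $R^{(k-1)}$ satisfies the assumptions of Lemma 3.1 at $1-(k-1)/\varphi=1/k^2$. Part (i) of that lemma, with $h=1/k^2$, gives $R^{(k-1)}(0)>0$ and
$$\frac{R^{(k)}(0)}{R^{(k-1)}(0)}\le\frac{\varphi}{1-\varphi/k^2}=k .$$
Hence $[z^k]R\le[z^{k-1}]R$, which is (5).

For (iii), take $\mathcal L(G)=(1-\rho)G(0)+G'(0)$. Then $\mathcal L((z-1)R)=\rho R(0)-R'(0)\ge0$, again by Lemma 3.1(i). ∎

### 3.2 Selecting the columns

*Proof of Theorem 1.2.* We use the form (4).

**Step 1: Perturbation.** Append zero columns so that each group has at least as many columns as its quota. Then replace $\mathbf U$ by
$$\begin{bmatrix}(1-\varepsilon)\mathbf U\\ \varepsilon^2\mathbf I\end{bmatrix}.$$
For small $\varepsilon>0$, the hypotheses become strict and the columns become linearly independent. Since $\operatorname{err}_{\mathbf U}(S)=\min_{\mathbf X}\|\mathbf U-\mathbf U_S\mathbf X\|_2^2$, the new error of each set is at least $(1-\varepsilon)^2$ times the old one. There are finitely many sets, so it suffices to treat the new matrix and let $\varepsilon\to0$. We continue to call it $\mathbf U$.

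**Step 2: The expected polynomial.** Consider the real stable polynomial
$$f(x,z_1,\dots,z_m)=\det\Big[x\mathbf I-\mathbf U\mathbf U^T+\sum_gz_g\sum_{j\in V_g}\mathbf u_j\mathbf u_j^T\Big]=\sum_Sf_S(x)\prod_gz_g^{|S\cap V_g|}. \tag{6}$$
Expanding in the rank-one terms shows that $f_S$ is $\det[\mathbf U_S^T\mathbf U_S]$ times the characteristic polynomial of the compression of $\mathbf U\mathbf U^T$ to $\{\mathbf u_j:j\in S\}^\perp$. Thus $f_S$ has positive leading coefficient, its degree depends only on $|S|$, and $\operatorname{maxroot}f_S=\operatorname{err}_{\mathbf U}(S)$.

The all-ones point is above the roots of $f$, and the barrier there in direction $z_g$ is $p(V_g)$.

For (i), extract the coefficient of $z_g^{k_g}$ for $g=1,\dots,m$ in turn. Use Lemma 3.2(i) and (ii) for $g<m$, and Lemma 3.2(i) for $g=m$.

For (ii), put $\rho_g=p(V_g)/(1-p(V_g))<1$ and apply Lemma 3.2(iii) to each $z_g$ in turn. Then set all $z_g$ equal to $z$. The barrier in $z$ is at most $\sum_g\rho_g$. Extract the coefficient of $z^k$ with $k=\lfloor\sum_g\rho_g\rfloor\le m$, using Lemma 3.2(i).

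All these operations preserve real stability. The degree assumptions hold because polynomials $f_S$ with equal $|S|$ cannot cancel. In both cases we obtain
$$\operatorname{maxroot}\sum_{S\in\mathcal S}c_Sf_S<1, \tag{7}$$
where $c_S>0$ and $\mathcal S$ is a nonempty family of sets of equal size, all satisfying the required cardinality bounds.

**Step 3: Interlacing.** In the inner sum in (6), replace $\mathbf u_j\mathbf u_j^T$ by $w_j\mathbf u_j\mathbf u_j^T$ and perform the same operations. This shows that
$$\sum_{S\in\mathcal S}c_S\Big(\prod_{j\in S}w_j\Big)f_S$$
is real-rooted or zero for every $w\ge0$.

If $|\mathcal S|>1$, choose $j$ lying in some but not all of its members, and split $\mathcal S$ accordingly. Both subfamilies inherit the real-rootedness property, by taking $w_j=0$ and $w_j\to\infty$. Varying $w_j$ with the other weights equal to one shows that (S3) applies. Hence one of the subfamilies satisfies (7). Repeating this step leaves a single set $S$, and $\operatorname{err}_{\mathbf U}(S)<1$. ∎

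## 4 Proof of Theorem 1.1

### 4.1 A variational problem

We use (4), discard zero columns, and put $\mathbf M=\mathbf I-\mathbf U\mathbf U^T$. Set
$$\kappa=2\delta,\qquad \nu=30\delta,\qquad \theta=\frac{\nu}{1-2\nu},\qquad \psi(s)=1-\big(\max\{1-s/\kappa,0\}\big)^2 .$$
Then $0\le\psi(s)\le\min\{1,s/\delta\}$ for $s\ge0$, and $1+2\theta=1/(1-60\delta)$.

For $z\in\mathbb R_{\ge0}^d$ and a symmetric matrix $\boldsymbol\Delta$, define
$$\mathbf H=\mathbf M+\boldsymbol\Delta+\sum_jz_j\mathbf u_j\mathbf u_j^T,\qquad \pi_j=z_j\mathbf u_j^T\mathbf H^{-1}\mathbf u_j .$$
Call $(z,\boldsymbol\Delta)$ *feasible* if $\mathbf H\succ0$ and $(\psi(\pi_j))_j\in P(\mathcal M)$. For $0<\varepsilon\le1/100$ and $\Lambda>0$, we minimize
$$\mathcal F=\sum_j\big(\pi_j+\theta\kappa\psi(\pi_j)\big)+\varepsilon\big(\log\det\mathbf H+\operatorname{Tr}\mathbf H^{-1}\big)+\Lambda\|\boldsymbol\Delta\|_F^2$$
over feasible pairs. The variable $\boldsymbol\Delta$ serves only to make the constraints regular.

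By (3), the pair $(\mathbf 1,\mathbf 0)$ is feasible. It has $\mathbf H=\mathbf I$ and $\pi=p$, so its value satisfies
$$\mathcal F_0\le(1+2\theta)\tau+\varepsilon n. \tag{8}$$
The function $\log h+1/h$ is positive and tends to infinity at both ends of $(0,\infty)$. Hence, on the feasible set where $\mathcal F\le\mathcal F_0$, the eigenvalues of $\mathbf H$ lie in an interval $[h_0,h_1]\subset(0,\infty)$ independent of $\Lambda$. On this set $\boldsymbol\Delta$ is bounded, and therefore so is $z$. The set is compact, and a minimizer exists.

**Proposition 4.1.** *At a minimizer, no index satisfies $0<\pi_j<\kappa$.*

*Proof of Theorem 1.1 from Proposition 4.1.* Let $K$ be the support of $z$ at a minimizer. Then $\psi(\pi_j)=1$ for $j\in K$, so feasibility implies that $K$ is independent.

Choose $\Lambda$ so large that $\sqrt{\mathcal F_0/\Lambda}\le\varepsilon h_0$. Then $\mathbf H':=\mathbf H-\boldsymbol\Delta\succeq(1-\varepsilon)\mathbf H$, and
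$$\tau':=\sum_{j\in K}z_j\mathbf u_j^T(\mathbf H')^{-1}\mathbf u_j\le\frac{\mathcal F_0}{1-\varepsilon}.$$
Apply Theorem 1.2(i), in the form (4), to the vectors $\sqrt{z_j}(\mathbf H')^{-1/2}\mathbf u_j$, $j\in K$, with one group and quota $\lfloor\tau'\rfloor$. By Lemma 2.1, we obtain $S\subset K$ with $|S|\le\tau'$ such that $\mathbf M$ is positive semidefinite on $\{\mathbf u_j:j\in S\}^\perp$. (If $K$ is empty, take $S=\emptyset$.) Thus $\operatorname{err}_{\mathbf U}(S)\le1$. Since $|S|$ is an integer, (8) gives $|S|\le(1+2\theta)\tau$ for small enough $\varepsilon$. ∎

### 4.2 An elementary inequality

The next lemma ensures that each tight matroid constraint leaves enough curvature.

**Lemma 4.2.** *If $x_1,\dots,x_l\in(0,1)$ and $\sum_j(2x_j-x_j^2)\ge1$, then*
$$\frac{\sum_jx_j^2(1-x_j)^2}{\sum_jx_j(1-x_j)^2}\le\frac23\sum_jx_j .$$

*Proof.* Put $s=\sum_jx_j$. We must show that $\sum_jx_j(1-x_j)^2(2s-3x_j)\ge0$. We may assume that $3x_1>2s$. For $j\ge2$, we then have $x_j<x_1$ and
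$$0<3x_1-2s\le x_1-2x_j\le x_1(1-2x_j),\qquad 2s-3x_j\ge2x_1-x_j\ge x_1^2(2-x_j).$$
The last inequality holds because the difference is $(1-x_1)(2x_1-x_j(1+x_1))$. Using $(1-x_j)^2\ge1-2x_j$, we get
$$x_j(1-x_j)^2(2s-3x_j)\ge(2x_j-x_j^2)\,x_1(3x_1-2s).$$
Sum over $j\ge2$ and use $\sum_{j\ge2}(2x_j-x_j^2)\ge(1-x_1)^2$. ∎

### 4.3 Proof of Proposition 4.1

Fix a minimizer. Let $K=\{j:\pi_j\ge\kappa\}$ and $J=\{j:0<\pi_j<\kappa\}$, and suppose $J\ne\emptyset$. Apply Lemma 2.3 to $q_j=\psi(\pi_j)$ to obtain $J_0,\dots,J_m$. Put
$$x_j=\pi_j/\kappa\quad(j\in J),\qquad X=\sum_{j\in J}x_j>0,\qquad\sigma=(1+\varepsilon)\kappa X .$$

**Step 1: Lagrange multipliers.** Keep $z_j$ fixed for $j\notin J$. Let $\widetilde{\mathcal F}$ be $\mathcal F$ with $\psi(\pi_j)$ replaced by $1$ for $j\in K$. Near the minimizer, $\widetilde{\mathcal F}$ is smooth and $\widetilde{\mathcal F}\ge\mathcal F$, with equality at the minimizer. Consider the constraints
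$$\sum_{j\in J_g}\psi(\pi_j)=q(J_g),\qquad g=1,\dots,m. \tag{9}$$
Every nearby point satisfying (9) is feasible, by Lemma 2.3, the bound $\psi\le1$, and the fact that $P(\mathcal M)$ is down-closed. So our point is a local minimizer of $\widetilde{\mathcal F}$ subject to (9).

For $j\in J$, replace $z_j$ by $z_j+s$ and $\boldsymbol\Delta$ by $\boldsymbol\Delta-s\mathbf u_j\mathbf u_j^T$. This path fixes $\mathbf H$ and all $\pi_i$ with $i\ne j$, and increases $\psi(\pi_j)$ at a positive rate. Hence the constraints (9) have linearly independent gradients.

By the first- and second-order necessary conditions [15, Chapter 12], there are multipliers $\ell_g$ such that
$$\mathcal G=\widetilde{\mathcal F}+\sum_{g=1}^m\ell_g\sum_{j\in J_g}\psi(\pi_j)$$
has zero gradient, and has positive semidefinite Hessian on the tangent space of (9). The path above is feasible for small $s<0$, so $d\widetilde{\mathcal F}/ds\le0$ at $s=0$. It follows that $\ell_g\ge0$.

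Set $\ell_0=0$, and for $j\in J_g$ define
$$\mu_j=\theta+\ell_g/\kappa\ge\theta,\qquad v_j=1+2\mu_j(1-x_j)\ge1 .$$
For $j\in K$, set $v_j=1$. For $j\in J$, the term of $\mathcal G$ involving $\pi_j$ is $\pi_j+\mu_j(2\pi_j-\pi_j^2/\kappa)$. Its first derivative is $v_j$ and its second derivative is $-2\mu_j/\kappa$.

**Step 2: The two variations.** Now keep $\boldsymbol\Delta$ fixed and replace $z_j$ by $(1+sw_j)z_j$, where $w$ is supported on $J$. Define
$$\mathbf h_j=\sqrt{z_j}\,\mathbf H^{-1/2}\mathbf u_j,\qquad \mathbf W=\sum_jw_j\mathbf h_j\mathbf h_j^T,\qquad \mathbf Y=\varepsilon\mathbf H^{-1}+\sum_{j\in J\cup K}v_j\mathbf h_j\mathbf h_j^T .$$
Then $\|\mathbf h_j\|^2=\pi_j$ and $\mathbf H(s)=\mathbf H^{1/2}(\mathbf I+s\mathbf W)\mathbf H^{1/2}$. With $\eta_j=w_j\pi_j-\mathbf h_j^T\mathbf W\mathbf h_j$, we have
$$\pi_j(s)=\pi_j+s\eta_j+s^2\big(\mathbf h_j^T\mathbf W^2\mathbf h_j-w_j\mathbf h_j^T\mathbf W\mathbf h_j\big)+O(s^3).$$
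The coefficient of $s$ in $\mathcal G$ is $\sum_{j\in J}(v_j+\varepsilon)\pi_jw_j-\operatorname{Tr}[\mathbf Y\mathbf W]$. It vanishes for all $w$, so
$$\mathbf h_j^T\mathbf Y\mathbf h_j=(v_j+\varepsilon)\pi_j\le(1+\varepsilon)v_j\pi_j\qquad(j\in J). \tag{10}$$
The log-determinant contributes $-\frac\varepsilon2\operatorname{Tr}\mathbf W^2\le0$ to the coefficient of $s^2$. The second-order condition therefore gives
$$\sum_{j\in J}\frac{\mu_j}{\kappa}\eta_j^2\le\operatorname{Tr}[\mathbf Y\mathbf W^2]-\sum_{j\in J}v_jw_j\mathbf h_j^T\mathbf W\mathbf h_j \tag{11}$$
whenever $\sum_{j\in J_g}(1-x_j)\eta_j=0$ for $g=1,\dots,m$.

**Step 3: Normalization.** From here on, vectors and matrices are indexed by $J$. Put
$$\omega_j=\sqrt{v_j\pi_j}\,w_j,\qquad N_{ij}=\sqrt{\frac{v_i}{v_j}}\,\frac{\langle\mathbf h_i,\mathbf h_j\rangle^2}{\sqrt{\pi_i\pi_j}},\qquad \mathbf D=\operatorname{diag}\Big(\frac{\mu_jx_j}{v_j}\Big).$$
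The vector $\xi=(\mathbf I-\mathbf N)\omega$ has entries $\xi_j=\sqrt{v_j/\pi_j}\,\eta_j$.

Write $\operatorname{Tr}[\mathbf Y\mathbf W^2]=\omega^T\mathbf C\omega$. Then $\mathbf C\succeq0$ and $C_{jj}=\mathbf h_j^T\mathbf Y\mathbf h_j/v_j$. Since $\langle\mathbf h_i,\mathbf h_j\rangle^2\le\pi_i\pi_j$, we also have
$$\sum_iN_{ij}^2\le\frac1{v_j}\sum_iv_i\langle\mathbf h_i,\mathbf h_j\rangle^2\le C_{jj}.$$
By (10),
$$\|\mathbf N\|_F^2\le\operatorname{Tr}\mathbf C\le\sigma. \tag{12}$$

For $g\ge1$, let $\mathbf e_g$ have entries $(1-x_j)\sqrt{x_j/v_j}$ on $J_g$ and zeros elsewhere. Let $\mathbf E$ be the orthogonal projection onto their span, and put $\mathbf P=\mathbf I-\mathbf E$. Then (11) reads
$$\xi^T\mathbf D\xi\le\omega^T\mathbf C\omega-\omega^T\mathbf N\omega\qquad\text{whenever }\mathbf E\xi=0 .$$
Let $\boldsymbol\Pi$ be the orthogonal projection onto $\ker\mathbf E(\mathbf I-\mathbf N)$, and put $\boldsymbol\Xi=(\mathbf I-\mathbf N)\boldsymbol\Pi$. Summing over an orthonormal basis of this kernel gives
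$$\operatorname{Tr}[\boldsymbol\Xi^T\mathbf D\boldsymbol\Xi]\le\sigma-\operatorname{Tr}[\mathbf N\boldsymbol\Pi]. \tag{13}$$

**Step 4: Both $\boldsymbol\Pi$ and $\boldsymbol\Xi$ are close to $\mathbf P$.** We have $\mathbf E\boldsymbol\Pi=\mathbf E\mathbf N\boldsymbol\Pi$ and $\operatorname{Tr}\boldsymbol\Pi\ge|J|-m=\operatorname{Tr}\mathbf P$. Hence
$$\|\mathbf P(\mathbf I-\boldsymbol\Pi)\|_F^2=\operatorname{Tr}\mathbf P-\operatorname{Tr}\boldsymbol\Pi+\|\mathbf E\boldsymbol\Pi\|_F^2\le\|\mathbf E\mathbf N\boldsymbol\Pi\|_F^2 .$$
Since $\boldsymbol\Xi=\mathbf P\boldsymbol\Xi$, we can write
$$\boldsymbol\Pi-\mathbf P=\mathbf E\boldsymbol\Pi-\mathbf P(\mathbf I-\boldsymbol\Pi),\qquad \mathbf P-\boldsymbol\Xi=\mathbf P(\mathbf I-\boldsymbol\Pi)+\mathbf P\mathbf N\boldsymbol\Pi .$$
In each identity the two terms on the right are orthogonal in the Frobenius inner product. By (12),
$$\|\boldsymbol\Pi-\mathbf P\|_F^2\le2\sigma,\qquad\|\mathbf P-\boldsymbol\Xi\|_F^2\le\|\mathbf N\boldsymbol\Pi\|_F^2\le\sigma. \tag{14}$$

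**Step 5: The right side of (13).** On $J_g$ the number $\mu_j$ is constant, so $(1-x_j)/v_j$ is an increasing function of $1-x_j$. We use $N_{ij}\le\kappa\sqrt{x_ix_jv_i/v_j}$ and then Chebyshev's sum inequality with weights $x_j$:
$$\mathbf e_g^T\mathbf N\mathbf e_g\le\kappa\Big(\sum_{J_g}x_j(1-x_j)\Big)\Big(\sum_{J_g}\frac{x_j(1-x_j)}{v_j}\Big)\le\kappa\Big(\sum_{J_g}x_j\Big)\|\mathbf e_g\|^2 .$$
Thus $\operatorname{Tr}[\mathbf N\mathbf E]\le\kappa X=\operatorname{Tr}\mathbf N$, that is, $\operatorname{Tr}[\mathbf N\mathbf P]\ge0$. By (12), (14) and the Cauchy–Schwarz inequality,
$$\sigma-\operatorname{Tr}[\mathbf N\boldsymbol\Pi]\le(1+\sqrt2)\sigma<2.5\,\kappa X. \tag{15}$$

**Step 6: The left side of (13).** The substitution $\zeta_j=\sqrt{\mu_j/v_j}\,\xi_j$ maps the range of $\mathbf P$ onto
$$Z=\Big\{\zeta:\sum_{j\in J_g}(1-x_j)\sqrt{x_j}\,\zeta_j=0\text{ for }g=1,\dots,m\Big\}.$$
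It gives $\xi^T\mathbf D\xi=\sum_jx_j\zeta_j^2$. Also $\|\xi\|^2\le\|\zeta\|^2/\nu$, because $v_j/\mu_j\le1/\theta+2=1/\nu$.

By the Courant–Fischer theorem, the ordered eigenvalues of the compression of $\mathbf D$ to the range of $\mathbf P$ are at least $\nu$ times those of the compression of $\operatorname{diag}(x_j)$ to $Z$. The latter lie in $[0,1]$. Since $q(J_g)\ge1$, Lemma 4.2 shows that their sum is
$$X-\sum_{g=1}^m\frac{\sum_{J_g}x_j^2(1-x_j)^2}{\sum_{J_g}x_j(1-x_j)^2}\ge\frac X3 .$$
Obtain $\mathbf D'$ from $\mathbf P\mathbf D\mathbf P$ by lowering to $\nu$ every eigenvalue that exceeds $\nu$. Then $0\preceq\mathbf D'\preceq\mathbf P\mathbf D\mathbf P$, $\|\mathbf D'\|_2\le\nu$ and $\operatorname{Tr}\mathbf D'\ge\nu X/3$. By (14),
$$\sqrt{\operatorname{Tr}[\boldsymbol\Xi^T\mathbf D\boldsymbol\Xi]}\ge\|(\mathbf D')^{1/2}\boldsymbol\Xi\|_F\ge\sqrt{\operatorname{Tr}\mathbf D'}-\sqrt\nu\,\|\mathbf P-\boldsymbol\Xi\|_F\ge\sqrt\nu\big(\sqrt{X/3}-\sqrt\sigma\big).$$
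Now $\nu=15\kappa$ and $\sigma\le0.0202X$. Therefore
$$\operatorname{Tr}[\boldsymbol\Xi^T\mathbf D\boldsymbol\Xi]\ge15\,(0.577-0.143)^2\kappa X>2.7\,\kappa X .$$
This contradicts (13) and (15). Hence $J=\emptyset$. ∎

## 5 Proof of Theorem 1.3

We attach one common direction to $m$ mutually orthogonal regular simplices. For large $m$, choose $L\in(1,1+\sqrt{mk})$ and $a$ such that
$$a=\frac{\varphi-L/m}{k},\qquad L(L-1)=mk\,a(1-a). \tag{16}$$
On this range of $L$, we have $a\to\varphi/k\in(0,1)$ uniformly as $m\to\infty$. The intermediate value theorem therefore gives a solution, and $L\to\infty$. Put $\eta=L/(m(k+1))$.

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{g,j}$, for $g\in[m]$ and $j\in[k+1]$. Group $g$ consists of the columns
$$\mathbf a_{g,j}=\sqrt\eta\,\mathbf e_0+\sqrt a\,\mathbf s_{g,j},\qquad \mathbf s_{g,j}=\mathbf e_{g,j}-\frac1{k+1}\sum_{l}\mathbf e_{g,l}.$$
The positive eigenvalues of $\mathbf A\mathbf A^T$ are $L$, with multiplicity one, and $a$, with multiplicity $mk$. By (16), $\sum\lambda_i=\sum\lambda_i^2=m\varphi=\tau$.

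At $b=0$, the concave function $b+\tau/T(b)$ thus has value $1$ and derivative $0$. So $b=0$ is optimal and $\Theta=1$. Here $\beta t=1<\tau<t$, and Lemma 2.2 gives $B_{\mathbf A}(\tau)=1$. The scores are the squared column norms, and each group has score $(k+1)\eta+ka=\varphi$.

Let $S$ contain at most $k$ columns from each group, and suppose it meets exactly $h$ groups. In each of these groups choose an unselected index $j(g)$, and put
$$\mathbf v=\mathbf e_0+(k+1)\sqrt{\eta/a}\sum_{g:\,S\cap V_g\ne\emptyset}\mathbf s_{g,j(g)} .$$
In such a group, $\langle\mathbf v,\mathbf a_{g,j}\rangle$ equals $(k+1)\sqrt\eta$ for $j=j(g)$ and vanishes otherwise. In the other groups it equals $\sqrt\eta$. Hence $\mathbf v$ is orthogonal to all selected columns, and
$$\|\mathbf A^T\mathbf v\|^2-\|\mathbf v\|^2=L-1-\frac{hL}{m}\cdot\frac{k(1-a)}{a}.$$
If $\operatorname{err}_{\mathbf A}(S)\le1$, this quantity is nonpositive. Consequently
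$$h\ge\Big(1-\frac1L\Big)\frac{ma}{k(1-a)}=(1-o(1))\,\frac{m\varphi}{k(k-\varphi)} .$$
When $\varphi>k^2/(k+1)$, the right side exceeds $m$ for large $m$, which proves (i). When $k=1$, we have $h=|S|$, which proves (ii). ∎
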